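\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\DD}{\mathfrak{D}}
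\newcommand{\LL}{\mathcal{L}}
\newcommand{\Flex}{\operatorname{Flex}}
\newcommand{\Str}{\operatorname{Stress}}

\title{Averaging Consensus with Secret Weights:\\ A Sharp Threshold for Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask whether averaging consensus can be made private by keeping the consensus matrix secret. Standard leakage analyses and reconstruction attacks give this matrix to the adversary, although running the algorithm only requires each node to know the weights of its own edges. We consider an adversary that knows no weights, injects no signal, and hears the messages of $k$ nodes during a single run. On every connected graph, we show that the mutual information between its observations and a private value is infinite exactly when a certain rigidity condition holds. Our main result is a sharp threshold for Erd\H{o}s--R\'enyi networks with $n$ nodes and average degree $d$, where $d=\Omega(\log^3n)$ and $d=o(n)$. If $k\le(1-\epsilon)d/2$, almost every node has finite leakage. If $k\ge(1+\epsilon)d/2$, then $2n$ rounds determine all weights and all private values up to finitely many possibilities, and every node has infinite leakage. A participant hears about $d$ nodes, so every single participant is above the threshold. This remains true when the graph is also secret. We prove the same conclusion for a single participant in any tree, grid, torus, or hypercube.
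\end{abstract}

\section{Introduction}

In the \emph{consensus problem}, the nodes of a network compute the mean of their local values by repeatedly replacing their states with weighted averages of the states around them \cite{xiao}. A node hears the initial values of its neighbors directly. All other values reach it only after being mixed with one another, and a basic privacy question is whether this mixing can be undone.

Fereydounian, Mokhtari, Pedarsani, and Hassani \cite{source} gave an information-theoretic framework for this question. They measure leakage by the mutual information between a private value and everything that a curious node collects. They also propose a noisy preparation phase (PPAC) and show that its leakage is infinite exactly when a rank condition holds. Their adversary knows the graph and the entire consensus matrix, so its observations are a known linear function of the unknowns. The reconstruction attack of El Mrini, Cyffers, and Bellet \cite{elmrini} on ordinary consensus makes the same assumption.

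The algorithm itself does not need a public matrix. The endpoints of each edge can draw its weight at random and tell nobody, and the iteration still converges to the exact mean. This defense needs neither noise nor encryption, and it changes the adversary's problem. On a graph with $n$ nodes and $m$ edges, there are now $m+n$ unknowns, the observations are polynomials of high degree in them, and the adversary sees a few coordinates of one trajectory. We study when this defense works.

The closest earlier results concern the identifiability of networks. Burgarth and Maruyama \cite{burgarth} and van Waarde, Tesi, and Camlibel \cite{waarde} show that the weights are identifiable if one can excite and measure a zero forcing set. Such sets can be very large: in a hypercube they contain at least half of the nodes \cite{aim}. Hendrickx, Gevers, and Bazanella \cite{hgb} characterize generic identifiability of edge transfer functions by disjoint paths, when every node is driven by a known signal. In the privacy problem, no signal is known, and the initial state is the secret. Recent work treats reconstruction with hidden leaders through an autoregressive expansion \cite{tyloo} and feedback designs for topology privacy \cite{li}. Weights that are redrawn in every round and protected by encryption \cite{ruan} are a different mechanism, to which our results do not apply.

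Our contributions are the following:
\begin{enumerate}
\item We find the sharp threshold for random networks. Secret weights keep the leakage of almost all nodes finite if the number of nodes that the adversary hears is below half the average degree. Above this number, the leakage of every node is infinite. In particular, any one participant defeats the defense.
\item For every connected graph, we give an exact linear-algebraic criterion for infinite leakage under secret weights.
\item We give a sufficient condition and a necessary condition in terms of the graph. The former applies to a single participant in trees, grids, tori, and hypercubes. In a hypercube, it needs $1+\log_2n$ observed nodes and no excitation.
\end{enumerate}
Like the results of \cite{source}, ours assume exact real arithmetic. Above the threshold, we prove that the adversary obtains a finite list containing the truth. We do not prove that the list has one element, or that it can be found efficiently. Below the threshold, we prove that the leakage is finite, but not that it is small.

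\medskip
\noindent\textbf{Notation.}
Bold letters are column vectors and $[n]=\{1,\ldots,n\}$. The indicator vector of a set $K$ is $\one_K$, the all-ones vector is $\one$, and $\mathbf e_i$ is the $i$-th standard basis vector. We write $[X,L]=XL-LX$. A \emph{pair} is an unordered pair of distinct nodes.

\section{Preliminaries}\label{pre}

\noindent\textbf{Graph Theory.}
Graphs are simple and undirected. The neighborhood of $i$ is $N_i$, and $G[P]$ is the subgraph induced by $P$. A set $T$ is \emph{linked} to a set $S$ if there are $|T|$ node-disjoint paths from $T$ to $S$, where a single node counts as a path. By Menger's theorem, $T$ is not linked to $S$ if and only if some set of fewer than $|T|$ nodes meets every path from $T$ to $S$. The same holds in directed graphs.

\medskip
\noindent\textbf{Matrix Theory.}
For real weights $\w$ on a set $F$ of pairs, the Laplacian is
\[
L(\w)=\sum_{\{i,j\}\in F}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\T .
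\]
These matrices form a vector space $\LL(F)$. It consists of the symmetric matrices with zero row sums whose off-diagonal entries vanish outside $F$. If all weights are positive, the kernel of $L(\w)$ consists of the vectors that are constant on each component.

\medskip
\noindent\textbf{Generic Parameters.}
Parameters are \emph{generic} if they are positive and algebraically independent over $\QQ$. A matrix of rational functions over $\QQ$ attains its largest rank at every generic point. We use the Jacobian criterion: the transcendence degree of a family of polynomials over $\QQ$ is the rank of their gradients at a generic point.

\medskip
\noindent\textbf{Probability.}
In the random graph $G(n,p)$, each pair is an edge independently with probability $p$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We use the standard Chernoff bounds. In particular, a binomial variable with mean $\mu$ is at least $t\ge\mu$ with probability at most $(e\mu/t)^t$, which is at most $2^{-t}$ when $t\ge6\mu$.

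\medskip
\noindent\textbf{Classical Averaging Consensus.}
Let $G=([n],E)$ be connected, with $m=|E|$ and maximum degree $\Delta$. Node $j$ holds a value $u_j$. Symmetric averaging consensus is the iteration
\begin{equation}\label{update}
\x(0)=\uu,\qquad \x(t+1)=W\x(t),\qquad W=I-L(\w).
\end{equation}
If $0<w_e<1/\Delta$ for all $e\in E$, every state converges to the mean of $\uu$ \cite{xiao}.

\section{Problem Setup}

The nodes run \eqref{update} with weights that are drawn once and kept secret.

\begin{assum}\label{as}
The vector $(\w,\uu)\in\R^{m+n}$ has a density that is bounded by a constant multiple of a Gaussian density.
\end{assum}

For example, the weights may be uniform on $(0,1/\Delta)$ and the values Gaussian, all independent.

\medskip
\noindent\textbf{Adversary model.}
The adversary is passive. It hears the states of a nonempty set $S$ of nodes, so its data up to time $t$ are
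\[
\DD_S(t)=\{x_s(\tau)\}_{s\in S,\ 0\le\tau\le t}.
\]
An honest but curious participant $i$ has $S=N_i\cup\{i\}$. An outside listener may have a smaller set. The adversary knows no weights. It knows $G$, except in Remark~\ref{rem:graph}.

\medskip
\noindent\textbf{Privacy model.}
We use the measure of \cite{source}, with $\w$ now treated as an unknown.

\begin{definition}[Privacy Leakage Measure]
The leakage of node $j$ up to time $t\le\infty$ is
\[
\pi_S^{(j)}(t)=\I\left(\DD_S(t)\,;\,u_j\right)\in[0,\infty].
\]
\end{definition}

As in \cite{source}, the first question is whether this quantity is finite.

\section{Main Results}

We first summarize the results. Sections~\ref{sec:priv} and~\ref{sec:thr} contain the formal statements, and Appendix~\ref{app} contains the proofs.

\begin{theorem}[informal]
Consider averaging consensus with secret weights.
\begin{enumerate}[(i)]
\item For every node, either $2n$ rounds confine its value to a finite list, or its leakage stays bounded forever. A linear system decides which case holds (Theorem~\ref{thm:dich}).
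\item All nodes have infinite leakage if the graph can be built from $S$ by adding nodes whose neighborhoods are linked to $S$ (Theorem~\ref{thm:order}). A dense cluster behind a narrow cut contains a node with finite leakage (Proposition~\ref{prop:obs}).
\item In a random network with average degree $d$, the fraction of nodes with infinite leakage jumps from $o(1)$ to $1$ at $|S|=(1+o(1))d/2$ (Theorem~\ref{thm:main}).
\end{enumerate}
\end{theorem}

The value $d/2$ comes from a count. By the Cayley--Hamilton theorem, $k$ observed sequences are determined by their first $n$ terms and the characteristic polynomial of $W$. They therefore carry at most $(k+1)n$ parameters, against $dn/2+n$ unknowns. The difficulty is to prove that this count is asymptotically exact, although almost no edge touches an observed node.

We first show that an invisible perturbation of $(\w,\uu)$ is an infinitesimal change of basis $X$ that fixes the observed coordinates and preserves the sparsity of $L$. We call $X$ a \emph{flex}. To rule out flexes, it suffices to do so at one choice of weights. Giving tiny weights to the edges at one node yields an induction step, which adds a node with up to $k$ edges. This is the analogue of the $0$-extension of rigidity theory. On a random graph, it can only reach $k\approx d$, twice the threshold.

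To gain the factor of two, we build a small, well-connected core around $S$ and attach all other nodes to it weakly. In the limit, the flexes become the dependencies of Kalai's hyperconnectivity matrix \cite{kalai}, evaluated at vectors given by harmonic measure in the core. We show that a random graph has only $o(dn)$ independent dependencies of this kind. On the other hand, the induction step shows that every nonzero flex changes $\Omega(dn)$ weights. Deleting a small random fraction of the edges therefore destroys all flexes.

Our bound on the dependencies studies the closure of the edge set, an idea from the work of Lew, Nevo, Peled, and Raz \cite{lnpr} and of Peled and Peleg \cite{pp} on bar-and-joint rigidity. The latter paper finds the same constant $1/2$ for the largest dimension in which $G(n,p)$ is rigid, in a range of $p$. Our vectors are not generic, so we give a separate proof that uses only general position.

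\section{Privacy Analysis}\label{sec:priv}

\subsection{Flexes}

Each $x_s(t)$ is a polynomial in $(\w,\uu)$ with integer coefficients. Let $\mathbb K_S$ be the field generated over $\QQ$ by these polynomials, for $s\in S$ and $t\ge0$. We call node $j$ \emph{exposed} if $u_j$ is algebraic over $\mathbb K_S$.

\begin{definition}[Flex]
Let $H$ be a graph whose node set contains $S$, let $L\in\LL(E(H))$, and let $F$ be a set of pairs of nodes of $H$. The space of flexes is
\[
\Flex(L,F)=\bigl\{X:\ \text{the rows of $X$ indexed by $S$ are zero, and }[X,L]\in\LL(F)\bigr\}.
\]
We say that $(H,F)$ is \emph{rigid from $S$} if $\Flex(L,F)=\{0\}$ for some $L\in\LL(E(H))$, or equivalently for generic weights on $H$. We say that $H$ is rigid from $S$ if $(H,E(H))$ is.
\end{definition}

Here $H$ lists the edges that may carry weight, and $F$ lists the pairs whose weights may be perturbed. Rigidity is preserved when $S$ grows.

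\subsection{Formal Statement of Privacy Results}

The first theorem connects flexes with leakage. Part (i) adapts the classical similarity-transformation test for identifiability \cite{glover} to an unknown initial state.

\begin{theorem}\label{thm:dich}
Let $G$ be connected, let $L$ be a generic Laplacian of $G$, and suppose Assumption~\ref{as} holds.
\begin{enumerate}[(i)]
\item Node $j$ is exposed if and only if row $j$ of every $X\in\Flex(L,E)$ is zero.
\item If $j$ is exposed, then $\DD_S(2n-1)$ determines a list that contains $u_j$ almost surely and whose size is bounded in terms of $n$. Hence $\pi_S^{(j)}(2n-1)=\infty$. If $G$ is rigid from $S$, there is such a list for the whole vector $(\w,\uu)$.
\item If $j$ is not exposed, then $\pi_S^{(j)}(\infty)<\infty$.
\end{enumerate}
\end{theorem}

We next give a condition on the graph that guarantees rigidity.

\begin{definition}[Linked Ordering]
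An ordering of the nodes is \emph{linked} if it begins with $S$ and every later node $v$ has the following property. The set of earlier neighbors of $v$ is nonempty and is linked to $S$ in the subgraph induced by the nodes before $v$.
\end{definition}

\begin{theorem}\label{thm:order}
A graph with a linked ordering is rigid from $S$.
\end{theorem}

This covers several standard communication graphs, including grids, tori, and hypercubes.

\begin{proposition}\label{prop:prod}
Let $G$ be a Cartesian product of trees, cycles, and complete graphs. Then $G$ is rigid from $N_i\cup\{i\}$ for every node $i$.
\end{proposition}

If the weights are generic and public, one observed node of a connected graph already determines all values (Lemma~\ref{lem:gen}). The next proposition describes a structure in which secrecy makes a difference.

\begin{proposition}\label{prop:obs}
Let $G$ be connected. Let $B\subseteq[n]\setminus S$ be a nonempty set with $c$ neighbors outside $B$. If at least $(c+1)|B|$ edges have an endpoint in $B$, then some node of $B$ is not exposed.
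\end{proposition}

\section{Threshold Analysis}\label{sec:thr}

We now state the main theorem. Probabilities refer to the choice of the graph, and leakage is evaluated for the graph that was drawn.

\begin{theorem}\label{thm:main}
Let $G\sim G(n,p)$, where $d=np$ satisfies $d=\Omega(\log^3n)$ and $d=o(n)$. Fix $\epsilon\in(0,1)$, and let $S$ be chosen independently of $G$.
\begin{enumerate}[(i)]
\item If $|S|\ge(1+\epsilon)d/2$, then w.o.p.\ $G$ is connected and rigid from $S$. In particular, every node is exposed.
\item If $|S|\le(1-\epsilon)d/2$, then with probability $1-o(1)$ only $o(n)$ nodes are exposed.
\item W.o.p., $G$ is rigid from $N_i$ for every node $i$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:dich}, part (iii) says that after $2n$ rounds, every node has infinite leakage to every other node. Determining $(\w,\uu)$ up to a finite list takes at least $(m+n)/|S|$ rounds, which is about $n/2$ for a participant. The number of rounds is thus optimal for this task up to a constant factor.

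\begin{remark}[Secret graph]\label{rem:graph}
In parts (i) and (iii), the adversary does not need to know $G$. It can take the union of the lists of Theorem~\ref{thm:dich} over all connected graphs on $[n]$ that are rigid from its observed set. This union is finite, and w.o.p.\ it contains the true graph, weights, and values.
\end{remark}

\begin{remark}[PPAC]
The list in Theorem~\ref{thm:dich}(ii) only requires $(\w,\x(0))$ to have a density. It therefore applies to the masked initial states of PPAC \cite{source}, run with independently drawn weights. If $G$ is rigid from $S$, the adversary's data $\DD$ leave at most $N$ candidates for $\w$, where $N$ depends only on $n$. Hence
\[
\I(\DD;u_j\mid\w)-\log N\ \le\ \I(\DD;u_j)\ \le\ \I(\DD;u_j\mid\w).
\]
The same $N$ works when vectors of any dimension are averaged with one matrix $W$, since one coordinate gives the list. For high-dimensional values with independent coordinates, the leakage per coordinate is therefore asymptotically the same with secret weights as with public ones.
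\end{remark}

\section{Conclusion}

We studied the privacy of averaging consensus when the consensus matrix is secret. Infinite leakage is governed by a rigidity problem, which on random networks has a sharp threshold at half the average degree. Secret weights keep the leakage of almost all nodes finite against a listener below this threshold, but not against any participant. It remains open whether the finite list is typically a single point, whether it can be computed efficiently, and where the threshold lies for constant degree.

\appendix
\section{Proofs}\label{app}

We prove Theorem~\ref{thm:order} first, since its two lemmas are used throughout.

\subsection{Theorem~\ref{thm:order}}

\begin{lemma}\label{lem:forest}
Suppose every component of $H$ meets $S$, and $T$ is linked to $S$ in $H$.
\begin{enumerate}[(a)]
\item $H$ has a spanning forest in which each tree contains exactly one node of $S$ and at most one node of $T$.
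\item Let $L$ be a generic Laplacian of $H$. If $\bb$ vanishes on $S$ and $L\bb$ vanishes outside $T$, then $\bb=\mathbf 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Stop each of the $|T|$ paths at its first node in $S$, and add the unused nodes of $S$ as one-node trees. Then attach the remaining nodes one at a time, each by one edge.

(b) The claim is that the submatrix of $L$ with rows outside $T$ and columns outside $S$ has full column rank. It suffices to check this for weight $1$ on the forest and weight $0$ elsewhere. On each tree, $L\bb$ sums to zero and has at most one nonzero entry, so it is zero. Hence $\bb$ is constant on the tree. It vanishes at the tree's node in $S$, so it is zero.
\end{proof}

\begin{lemma}[Extension]\label{lem:ext}
Let $v\notin S$ be a node of $H$. Suppose that every component of $H$ and of $H-v$ meets $S$, and that each pair in $F$ lies within a component of $H$. Let $F'$ consist of the pairs in $F$ that avoid $v$, and let $T=\{j:\{j,v\}\in F\}$. If $(H-v,F')$ is rigid from $S$ and $T$ is linked to $S$ in $H-v$, then $(H,F)$ is rigid from $S$.
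\end{lemma}

\begin{proof}
First, let $L$ have positive weights on $H$ and let $X\in\Flex(L,F)$. We show that
\begin{equation}\label{mass}
\one^\T X=\mathbf 0^\T.
\end{equation}
For a component $K$ of $H$, we have $[X,L]\one_K=\mathbf 0$, so $LX\one_K=\mathbf 0$. Thus $X\one_K$ is constant on components. It vanishes on $S$, so it is zero. Similarly, $\one^\T[X,L]=\mathbf 0^\T$ shows that $X^\T\one$ is constant on components. Its sum over $K$ is $\one^\T X\one_K=0$, which proves \eqref{mass}.

Now suppose that $(H,F)$ is not rigid. Let $L'$ be a generic Laplacian of $H-v$, and give weight $\theta>0$ to the edges at $v$. For each $\theta$, choose a flex of norm $1$. Letting $\theta\to0$ along a subsequence gives a nonzero $X\in\Flex(L'\oplus0,F)$ that satisfies \eqref{mass}. With $v$ listed last, write
\[
X=\begin{bmatrix}A&\bb\\ \cb^\T&\gamma\end{bmatrix},\qquad
[X,L'\oplus0]=\begin{bmatrix}[A,L']&-L'\bb\\ \cb^\T L'&0\end{bmatrix}\in\LL(F).
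\]
The vector $\bb$ vanishes on $S$, and $L'\bb$ vanishes outside $T$. By Lemma~\ref{lem:forest}, $\bb=\mathbf 0$. Hence the commutator puts no weight on the pairs at $v$, and $[A,L']\in\LL(F')$. Rigidity of $(H-v,F')$ gives $A=0$. Finally, \eqref{mass} gives $\cb=\mathbf 0$ and $\gamma=0$. So $X=0$, a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:order}}]
The graph $G[S]$ is rigid from $S$, since all rows of a flex are zero. Add the other nodes in the linked order. At each step, apply Lemma~\ref{lem:ext} with $H$ the current induced subgraph and $F=E(H)$.
\end{proof}

\subsection{Theorem~\ref{thm:dich}}

The following facts about generic Laplacians are well known. We include a short proof.

\begin{lemma}\label{lem:gen}
Let $L$ be a generic Laplacian of a connected graph $H$ containing $S$. Then $L$ has distinct eigenvalues and $\Flex(L,\emptyset)=\{0\}$. Moreover, if $(I-L)^t\z$ vanishes on $S$ for all $t\ge0$, then $\z=\mathbf 0$.
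\end{lemma}

\begin{proof}
Build a spanning tree by attaching leaves with successively smaller positive weights. At each step, the old nonzero eigenvalues move only slightly, and the double eigenvalue $0$ splits because the new tree is connected. So the discriminant of the characteristic polynomial is a nonzero polynomial in the weights.

For the second claim, start from $S$, add nodes that each have an earlier neighbor, and apply Lemma~\ref{lem:ext} with $F=\emptyset$. The vectors $\z$ in the last claim form an $L$-invariant subspace. If it were nonzero, it would contain an eigenvector $\z$, and $\z\z^\T$ would be a nonzero element of $\Flex(L,\emptyset)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:dich}}]
(i) Fix a generic point $(\w,\uu)$. The derivative of the trajectory in a direction $(\dot\w,\dot\uu)$ satisfies
\begin{equation}\label{deriv}
\dot\x(0)=\dot\uu,\qquad\dot\x(t+1)=W\dot\x(t)-L(\dot\w)\x(t).
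\end{equation}
Let $\mathcal N$ be the space of directions for which $\dot\x(t)$ vanishes on $S$ for all $t$. We claim that
\begin{equation}\label{kernel}
\mathcal N=\bigl\{(\dot\w,X\uu):\ X\in\Flex(L,E),\ L(\dot\w)=[X,L]\bigr\}.
\end{equation}
For a direction on the right-hand side, $\dot\x(t)=X\x(t)$ solves \eqref{deriv} and vanishes on $S$.

Conversely, take a direction in $\mathcal N$, and let $\sum_r\chi_r\lambda^r$ be the characteristic polynomial of $W$. Since $\sum_r\chi_r\x(t+r)=\mathbf 0$, the sequence $\z(t)=\sum_r\chi_r\dot\x(t+r)$ satisfies $\z(t+1)=W\z(t)$. It vanishes on $S$, so it is zero by Lemma~\ref{lem:gen}. Thus $\dot\x$ and $\x$ obey the same recurrence of order $n$. Since $W$ has distinct eigenvalues and $\uu$ is generic, $\x(0),\ldots,\x(n-1)$ is a basis. Hence there is a matrix $X$ with $\dot\x(t)=X\x(t)$ for all $t$. Its rows in $S$ are zero, and \eqref{deriv} gives $[X,L]=L(\dot\w)$. This proves \eqref{kernel}.

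By the Jacobian criterion, $j$ is exposed if and only if $[X\uu]_j=0$ for all flexes $X$. The flex space has a basis with entries in $\QQ(\w)$, and the entries of $\uu$ are linearly independent over this field. So this holds if and only if row $j$ of every flex is zero.

(ii) The pair $(\dot\x,\x)$ evolves under a fixed $2n\times2n$ matrix. By the Cayley--Hamilton theorem, the times $t<2n$ already define $\mathcal N$. Hence $\mathbb K_S$ is algebraic over the field generated by $\DD=\DD_S(2n-1)$. If $j$ is exposed, there is therefore a polynomial identity
\[
\sum_{r=0}^Nc_r(\DD)\,u_j^r=0,
\]
in which $c_N(\DD)$ is a nonzero polynomial in $(\w,\uu)$. Almost surely $c_N(\DD)\ne0$, and then the at most $N$ roots form the list. There are finitely many choices of $(G,S,j)$ for each $n$, so $N$ is bounded in terms of $n$.

The event that $u_j$ is on the list has probability $1$ under the joint law of $(\DD,u_j)$ and probability $0$ under the product of the marginals. So the mutual information is infinite. If $G$ is rigid, then $\mathcal N=\{0\}$, and the same construction applies to every coordinate of $(\w,\uu)$.

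(iii) The difference of two trajectories of \eqref{update}, possibly with different weights, obeys a recurrence of order $2n$. Hence $\DD$ determines $\DD_S(\infty)$. Let $\y$ be a transcendence basis of $\mathbb K_S$ chosen from the entries of $\DD$. As in (ii), $\y$ almost surely confines $\DD$ to a list of some bounded size $N'$. Therefore
\[
\pi_S^{(j)}(\infty)\le\I(\y;u_j)+\log N'.
\]
Since $j$ is not exposed, we can add coordinates $\z$ of $(\w,\uu)$ so that $\Phi=(\y,u_j,\z)$ is a transcendence basis of $\QQ(\w,\uu)$. The Jacobian determinant $J$ of $\Phi$ is a nonzero polynomial, and $\Phi$ almost surely confines $(\w,\uu)$ to a list of some bounded size $N''$. The change-of-variables formula for the differential entropy $h$ gives
\[
h(\Phi)\ge h(\w,\uu)+\E\log|J|-\log N''.
\]
The first term exceeds $-\infty$ because the density is bounded. Under a Gaussian law, a polynomial $f$ of degree $r\ge1$ satisfies $\Pr(|f|\le t)=O(t^{1/r})$ \cite{cw}, so Assumption~\ref{as} makes the second term finite. All polynomials in $(\w,\uu)$ have finite variance, so $h(\y)$, $h(u_j)$, and $h(\z)$ are less than $+\infty$. Hence $h(\y,u_j)\ge h(\Phi)-h(\z)>-\infty$, and $\I(\y;u_j)=h(\y)+h(u_j)-h(\y,u_j)$ is finite.
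\end{proof}

\subsection{Proposition~\ref{prop:prod}}

\begin{proof}
Call an ordering \emph{good} if it begins with $i$ and then $N_i$, and every $v\ne i$ has the following property. The number $r$ of earlier neighbors of $v$ is positive, and there are $r$ internally disjoint paths from $v$ to $i$ through earlier nodes. A good ordering is linked for $S=N_i\cup\{i\}$: for $v\notin S$, delete $v$ and $i$ from these paths. For trees, cycles, and complete graphs, any breadth-first ordering is good.

It remains to show that a product of two graphs with good orderings has one. Take a linear extension of the product order that begins with $(i_1,i_2)$ and its neighbors. A node $(v_1,v_2)$ has $r_1+r_2$ earlier neighbors, where $r_1,r_2$ are the numbers for $v_1,v_2$. If $v_1=i_1$ or $v_2=i_2$, use the paths of the other factor.

Otherwise, let $R_1,\ldots,R_{r_1}$ and $R'_1,\ldots,R'_{r_2}$ be the paths in the factors, numbered so that only $R_1$ and $R_1'$ can be single edges. Take the two paths around the boundary of the rectangle $R_1\times R_1'$. For each $a\ge2$, take the first edge of $R_a$, then all of $R'_1$, and then the rest of $R_a$. Do the same with the factors exchanged. This gives $r_1+r_2$ internally disjoint paths through earlier nodes.
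\end{proof}

\subsection{Proposition~\ref{prop:obs}}

\begin{proof}
The skew-symmetric matrices $X$ supported on $B\times B$ with $X\one=\mathbf 0$ form a space of dimension $\binom{|B|}2-|B|+1$. For each of them, $[X,L]$ is symmetric and has zero row sums. Its off-diagonal entries are supported on the $\binom{|B|}2+c|B|$ pairs that lie in $B$ or join $B$ to its outside neighbors. At most $\binom{|B|}2-|B|$ of these pairs are non-edges, and each non-edge imposes one linear equation. So a nonzero flex is supported on $B\times B$, and Theorem~\ref{thm:dich}(i) applies.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

We need three lemmas. For vectors $\{\ab_v\}_{v\in Q}$ and a set $Z$ of pairs in $Q$, let $\Str(Z)$ be the space of skew-symmetric matrices $Y\in\R^{Q\times Q}$ that are supported on $Z$ and satisfy
\[
\sum_{i\in Q}Y_{ij}\ab_i=\mathbf 0\qquad\text{for all }j\in Q.
\]
The first lemma bounds flexes by stresses.

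\begin{lemma}\label{lem:star}
Let $H$ be a connected graph whose $n$ nodes are partitioned into $P\supseteq S$ and $Q$. Suppose that $H[P]$ is connected and $H[Q]$ has no edges. Suppose also that every set of at most $\ell$ nodes of $Q$ is linked to $S$ by paths whose nodes after the first lie in $P$. Then there are vectors $\{\ab_v\}_{v\in Q}$ in $\R^S$, any $\ell$ of which are linearly independent, such that
\[
\dim\Flex(L,Z)\le n+\dim\Str(Z)
\]
for every generic Laplacian $L$ of $H$ and every set $Z$ of pairs in $Q$.
\end{lemma}

\begin{proof}
Take generic weights, and multiply those between $P$ and $Q$ by a rational $\theta>0$. The weights remain generic, and the Laplacian is
\[
L_\theta=\begin{bmatrix}L_P+\theta D'&-\theta M\\-\theta M^\T&\theta D\end{bmatrix}.
\]
Here $L_P$ is the Laplacian of $H[P]$, the matrix $M$ holds the weights between $P$ and $Q$, and $D'$ and $D$ are diagonal. The diagonal entries of $D$ are sums of disjoint nonempty sets of weights, so they are distinct.

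Let $\Psi\in\R^{P\times S}$ be the unique matrix whose rows in $S$ form the identity and for which $L_P\Psi$ has zero rows outside $S$. Put $\ab_v=\Psi^\T M\mathbf e_v$.

Let $T\subseteq Q$ with $|T|\le\ell$. The second nodes of its paths form a set that is linked to $S$ in $H[P]$. Give weight $1$ to the corresponding forest of Lemma~\ref{lem:forest} and to the first edges of the paths, and weight $0$ to all other edges. At these weights, $\Psi$ is still defined, and its columns are the indicators of the trees. So the vectors $\ab_v$ for $v\in T$ are distinct standard basis vectors. They are rational functions of the weights, and hence are independent at generic weights too.

If $X$ is a flex, then $[X,L_\theta]$ is symmetric, so $X+X^\T$ commutes with $L_\theta$. By Lemma~\ref{lem:gen}, the matrices commuting with $L_\theta$ form a space of dimension $n$. Thus the skew-symmetric flexes form a space of dimension at least $\dim\Flex(L,Z)-n$. Along a sequence $\theta\to0$, these spaces converge in a Grassmannian to a space $\mathcal X$ of at least that dimension.

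Write a skew-symmetric flex as $X=\left[\begin{smallmatrix}A&B\\-B^\T&Y\end{smallmatrix}\right]$. The rows of $A$ and $B$ in $S$ are zero, and the blocks of $[X,L_\theta]\in\LL(Z)$ give
\begin{align}
[A,L_P]&=\theta\bigl(BM^\T+MB^\T-[A,D']\bigr),\label{b1}\\
L_PB&=\theta\bigl(MY-AM+BD-D'B\bigr),\label{b2}\\
[Y,D]+B^\T M+M^\T B&\in\LL(Z).\label{b3}
\end{align}
Since $\Psi^\T L_PB=(L_P\Psi)^\T B=0$, equation \eqref{b2} also gives
\begin{equation}\label{b4}
\Psi^\T\bigl(MY-AM+BD-D'B\bigr)=0.
\end{equation}
Now take $X\in\mathcal X$ and pass to the limit in these relations. From \eqref{b1} and Lemma~\ref{lem:gen}, we get $A=0$. From \eqref{b2}, the columns of $B$ are constant, so $B=0$. Then \eqref{b3} shows that $Y$ is supported on $Z$, because the diagonal entries of $D$ are distinct. Finally, \eqref{b4} becomes $\Psi^\T MY=0$. Hence $X\mapsto Y$ embeds $\mathcal X$ in $\Str(Z)$.
\end{proof}

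The second lemma shows that a random graph has few stresses, up to an average degree of nearly $2\ell$.

\begin{lemma}\label{lem:stress}
Let $|Q|\le n$ and $0<\eta<1$, and suppose that any $\ell$ of the vectors $\ab_v\in\R^S$ are linearly independent. Let $E'$ contain each pair in $Q$ independently with probability $q$. With probability at least $1-2^{-n}$, the following holds. If $(Q,E')$ has maximum degree at most $2(1-\eta)\ell$, then
\[
\dim\Str(E')\le6q\lceil\ell/\eta\rceil n+2n.
\]
\end{lemma}

\begin{proof}
Put $\kappa=(1-\eta)\ell$ and $r=\lceil\ell/\eta\rceil$. For $e=\{i,j\}$ with $i<j$, let $\fb_e\in(\R^S)^Q$ have $\ab_i$ in block $j$, have $-\ab_j$ in block $i$, and be zero elsewhere. The stresses are the linear dependencies among these vectors. For $U\subseteq Q$, let $\Pi_U$ set the blocks in $U$ to zero, and define
\[
\mathcal V_U=\operatorname{span}\{\Pi_U\fb_e:e\in E'\},\qquad
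C_U=\{e\not\subseteq U:\ \Pi_U\fb_e\in\mathcal V_U\},
\]
where $e$ in the definition of $C_U$ ranges over all pairs in $Q$.

\emph{Step 1: If $U$ minimizes $\dim\mathcal V_U+\kappa|U|$, then $|C_U|\le rn$.}
Suppose not. In the graph $(Q,C_U)$, repeatedly delete a node outside $U$ of degree at most $r$. Every pair in $C_U$ has an endpoint outside $U$, so a nonempty set $U'\subseteq Q\setminus U$ survives. Each of its nodes has more than $r$ neighbors in $U\cup U'$.

List $U$ first, and then $U'$ in random order. A node of $U'$ has fewer than $\ell$ earlier neighbors with probability at most $\ell/(r+1)<\eta$. So in some order, more than $(1-\eta)|U'|$ nodes of $U'$ have at least $\ell$ earlier neighbors. For each such node, choose $\ell$ pairs of $C_U$ joining it to earlier nodes.

The vectors $\Pi_U\fb_e$ of the chosen pairs are independent. Indeed, in a nontrivial relation, the block of the last node involved would give a relation among at most $\ell$ of the $\ab_v$. These vectors lie in $\mathcal V_U$ and are annihilated by $\Pi_{U\cup U'}$. Therefore $\dim\mathcal V_U-\dim\mathcal V_{U\cup U'}>\kappa|U'|$, which contradicts the choice of $U$.

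\emph{Step 2: A small closure forces a large rank.}
We use the sampling argument of \cite{kkt}. Fix any $U\subseteq Q$, and reveal the pairs $e\not\subseteq U$ in a fixed order. Call $e$ \emph{spanned} if $\Pi_U\fb_e$ lies in the span of the vectors $\Pi_U\fb_{e'}$ of the earlier edges $e'\in E'$. Whether $e$ is spanned is known before $e$ is revealed. So the number of edges among the first $rn$ spanned pairs is dominated by a binomial variable with mean $qrn$. It exceeds $6qrn+2n$ with probability at most $2^{-2n}$.

All spanned pairs lie in $C_U$, and every edge that is not spanned increases the rank. Write $E'[U]$ for the edges inside $U$. By a union bound, with probability at least $1-2^{-n}$, every $U$ with $|C_U|\le rn$ satisfies
\[
\dim\mathcal V_U\ge|E'|-|E'[U]|-6qrn-2n.
\]

Finally, take the minimizer $U$ of Step 1. The degree bound gives $|E'[U]|\le\kappa|U|$, so
\[
\dim\mathcal V_\emptyset\ge\dim\mathcal V_U+\kappa|U|\ge|E'|-6qrn-2n.
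\]
The lemma follows because $\dim\Str(E')=|E'|-\dim\mathcal V_\emptyset$.
\end{proof}

The third lemma constructs the core.

\begin{lemma}\label{lem:core}
Let $G$ be as in Theorem~\ref{thm:main}. Fix $\eta\in(0,1)$ and a set $S$ of size $k=\Theta(d)$. There is a randomized procedure that outputs a set $P\supseteq S$ of size $o(n)$ and inspects only pairs that meet $P$, such that w.o.p.:
\begin{enumerate}[(a)]
\item $G[P]$ is connected and has a linked ordering.\item Every $v\notin P$ has at most $\eta k/2$ neighbors in $P$.
\item If $v\notin P$ and $T\subseteq[n]\setminus\{v\}$ satisfy $|T|\le(1-\eta)k$ and $T\cap P\subseteq N_v$, then $T$ is linked to $S$ by paths whose nodes after the first lie in $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe how (c) can fail. Apply Menger's theorem to the directed graph with an arc from each node to each of its neighbors in $P$. If (c) fails for $(v,T)$, some set $C$ with $|C|<|T|$ meets all directed paths from $T$ to $S$. Put $R=T\setminus C$ and $Z=C\setminus T$. Then
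\begin{equation}\label{wit}
|Z|<j:=|R|\le(1-\eta)k,\qquad v\notin R,\qquad R\cap P\subseteq N_v,
\end{equation}
and there is no path from $R$ to $S$ whose nodes after the first lie in $P\setminus(N_v\cup Z)$. Call $(v,R,Z)$ a \emph{witness}. For each $j$, there are at most $n^{2j+1}$ possible witnesses.

\medskip
\emph{Case 1: $kp\ge\log^2n$.}
Take $P=S$. Then $G[P]$ is disconnected with probability at most $\sum_{j\ge1}k^je^{-pjk/2}=n^{-\omega(1)}$, which gives (a). Property (b) follows from the Chernoff bound, since $kp=o(k)$. In a witness, $R$ is disjoint from $S$ and has no edge to $S\setminus(N_v\cup Z)$. Condition on $N_v\cap S$. When (b) holds, the set $S\setminus(N_v\cup Z)$ has at least $\eta k/2$ nodes, so this has probability at most $e^{-pj\eta k/2}$. A union bound gives (c).

\medskip
\emph{Case 2: $kp<\log^2n$.}
Put
\[
\lambda=\log^{5/4}n,\qquad b=\lceil\lambda\max\{k,1/p\}\rceil,\qquad s=\max\{1,\lfloor1/(8kp)\rfloor\}.
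\]
Then
\begin{equation}\label{par}
ks\le b=o(n),\qquad ksp\ge1/16,\qquad(bp)^2=o(k).
\end{equation}
For the last relation, $bp=O(\lambda)$ when $kp\le1$, while otherwise $k=\Omega(\sqrt n)$ and $bp=O(\log^4n)$. Fix a set $B$ of $b$ nodes outside $S$. We build $P$ in two stages and color it with $k$ colors, one for each node of $S$.

\emph{First stage.}
We build $k$ disjoint paths of $s$ nodes each, starting at the nodes of $S$ and avoiding $B$. If $s=1$, there is nothing to do. Otherwise, start with the pool $[n]\setminus(S\cup B)$ and build the paths one after another. To process a path node, reveal its neighbors in the pool and remove them all from the pool. If the path is not yet complete, choose one of them as its next node.

There are $ks\le n/(8d)$ steps. While the pool has at least $n/2$ nodes, each step w.o.p.\ finds between $1$ and $2d$ neighbors. At most $n/4$ nodes are then removed in total, so the stage succeeds w.o.p.

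Let $P_1$ be the union of the paths, and give each path its own color. Order $P_1$ with $S$ first and the other nodes as they were chosen. The earlier neighbors of a node of $P_1\setminus S$ are its predecessor and possibly the starting nodes of later paths. They therefore have distinct colors.

\emph{Second stage.}
Start with $P=P_1$ and process the nodes $y\in B$ in a fixed order, revealing the pairs between $y$ and the current $P$. If $y$ has neighbors in $P_1$, assign it the color of a uniformly random one. \emph{Accept} $y$ into $P$ if it received a color and its neighbors in the current $P$ have distinct colors.

At all times, each color class in $P$ is connected and contains a node of $S$. Hence any set of nodes with distinct colors is linked to $S$, and the order of construction is a linked ordering of $G[P]$.

The number of neighbors of a node $v\notin P_1$ in $P_1\cup B$ is dominated by $1$ plus a binomial variable with mean at most $2bp=o(k)$. This gives (b). By symmetry, each $y\in B$ independently receives any given color with probability at most $1/k$. Since $b/k\ge\lambda$, w.o.p.
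\begin{equation}\label{bal}
\text{every color class has at most }3b/k\text{ nodes}.
\end{equation}

\emph{A probability estimate.}
Condition on the first stage. Fix $v\notin P_1$ and condition also on $N_v\cap P_1$. Fix a nonempty set $R\not\ni v$ and a set $Z$ with $|(R\cup Z)\cap B|\le2k$. Fix a family $\Gamma$ of at least $\eta k/2$ first-stage paths that avoid $R$. Call $y\in B\setminus(R\cup Z\cup\{v\})$ \emph{useful} if it is accepted, has a neighbor in $R$, has a neighbor on a path of $\Gamma$, and is not adjacent to $v$. We claim that for a constant $c=c(\eta)>0$,
\begin{equation}\label{use}
\Pr\bigl(\text{\eqref{bal} holds and no node is useful}\bigr)\le\exp\bigl(-cb\min\{1,p|R|\}\bigr).
\end{equation}

For this analysis, when processing $y\notin R\cup\{v\}$, reveal also its pairs with $R\cup\{v\}$. None of the pairs revealed for such a $y$ has been revealed before. Suppose the current classes satisfy \eqref{bal}, and take $R_0\subseteq R$ of size $\min\{|R|,\lfloor1/p\rfloor\}$. With probability at least $\frac18\min\{1,p|R|\}$, the node $y$ has exactly one neighbor in $R_0$. Given this event:
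\begin{itemize}
\item $y$ has a neighbor on a path of $\Gamma$ with probability at least $1-e^{-\eta/32}$, by \eqref{par};
\item $y$ is adjacent to $v$ with probability $p=o(1)$;
\item $y$ has two neighbors of the same color with probability at most $k(3bp/k)^2+3bp/k=o(1)$.
\end{itemize}
So $y$ is useful with conditional probability $\Omega(\min\{1,p|R|\})$. There are at least $b/2$ candidates $y$, which proves \eqref{use}.

\emph{Property (c).}
Consider $(v,R,Z)$ with the sizes in \eqref{wit}, with $v\notin R$, and with $R\cap P_1\subseteq N_v$. Let $\Gamma$ consist of the paths that avoid $N_v\cup Z$. They avoid $R$, and under (b) there are at least $\eta k/2$ of them. A useful node gives a path from $R$ to $S$ whose later nodes lie in $P\setminus(N_v\cup Z)$, so $(v,R,Z)$ is not a witness. Since $b\min\{1,pj\}\ge\lambda j$, the union bound is $\sum_{j\ge1}n^{2j+1}e^{-c\lambda j}=n^{-\omega(1)}$.

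\emph{Connectivity.}
Let $R$ be the union of $j$ first-stage paths, where $1\le j\le k/2$, and let $\Gamma$ consist of the others. Take $Z=\emptyset$ and any $v\notin P_1$. By \eqref{par}, we have $b\min\{1,p|R|\}\ge\lambda j/16$. A union bound over at most $k^j$ choices for each $j$ shows that w.o.p.\ every such $R$ is joined in $G[P]$ to another path. Since the color classes are connected, so is $G[P]$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
(i) By shrinking $S$, we may assume that $k=|S|=\lceil(1+\epsilon)d/2\rceil$. Put $\eta=\epsilon/20$ and $\ell=\lfloor(1-\eta)k\rfloor$. Run the procedure of Lemma~\ref{lem:core}, and then reveal all pairs that meet $P$. Let $E_0$ be the set of edges that meet $P$, let $H=([n],E_0)$, and let $Q=[n]\setminus P$.

W.o.p., properties (a)--(c) hold and $|E_0|\le2d|P|=o(dn)$. We condition on such an outcome. By (a) and (c), the graph $H$ is connected. Fix a generic Laplacian $L$ of $H$.

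The pairs in $Q$ are still unrevealed, and we generate them in two rounds. First, $E'$ contains each pair with probability $q=(1+\eta)p$. Then each edge of $E'$ is deleted independently with probability $\eta/(1+\eta)$, and the remaining edges form $G[Q]$. Let $\mathcal F=\Flex(L,E_0\cup E')$.

\emph{Step 1: The space $\mathcal F$ has dimension $o(dn)$.}
Property (c) allows us to apply Lemma~\ref{lem:star}, and the resulting vectors $\ab_v$ do not depend on $E'$. W.o.p., the maximum degree of $E'$ is at most $(1+\eta)^2d$, which is at most $2(1-\eta)\ell$ for large $n$. Requiring $[X,L]$ to vanish on $E_0$ imposes at most $|E_0|$ linear equations. Hence Lemmas~\ref{lem:star} and~\ref{lem:stress} give, w.o.p.,
\[
\dim\mathcal F\le|E_0|+n+6q\lceil\ell/\eta\rceil n+2n=o(dn).
\]

\emph{Step 2: Every nonzero element of $\mathcal F$ changes many weights in $E'$.}
Let $X\in\mathcal F$ be nonzero, and let $Z\subseteq E'$ be the set of pairs in $Q$ on which $[X,L]$ is nonzero. Suppose that every subgraph of $(Q,Z)$ has a node of degree at most $k/4$. Then $Q$ can be ordered so that each node has at most $k/4$ earlier neighbors in $Z$.

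Start from $G[P]$, which is rigid by (a) and Theorem~\ref{thm:order}, and add the nodes of $Q$ in this order. At each step, apply Lemma~\ref{lem:ext} to the restrictions of $H$ and $F=E_0\cup Z$ to the nodes added so far. These restrictions of $H$ are connected. For the new node $v$, the set $T$ satisfies $T\cap P\subseteq N_v$ and, by (b), $|T|\le\eta k/2+k/4$. By (c), it is linked to $S$ in $H[P\cup T]$. We conclude that $(H,E_0\cup Z)$ is rigid. This is a contradiction, since $X\in\Flex(L,E_0\cup Z)$.

Hence $(Q,Z)$ has a subgraph of minimum degree greater than $k/4\ge d/8$. If this subgraph has $r$ nodes, it has more than $dr/16$ edges. The probability that some set of $r\le n/200$ nodes spans this many edges of $E'$ is at most
\[
\sum_{1\le r\le n/200}n^r\left(\frac{e\,pr^2}{dr/16}\right)^{dr/16}\le\sum_{r\ge1}n^r4^{-dr/16}=n^{-\omega(1)}.
\]
So w.o.p.\ every nonzero $X\in\mathcal F$ has $|Z|>dn/3200$.

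\emph{Step 3: The deletions destroy all flexes.}
Reveal the deletions one at a time. Maintain the subspace of all $X\in\mathcal F$ for which $[X,L]$ vanishes on the edges deleted so far. Suppose this subspace contains some $X\ne0$, and fewer than $dn/3200$ edges have been examined. By Step 2, $[X,L]$ is nonzero on an unexamined edge of $E'$. Examine this edge. With probability $\eta/(1+\eta)$, it is deleted and the dimension drops by one.

By Step 1, only $o(dn)$ drops are needed. The Chernoff bound shows that the subspace becomes zero except with probability $e^{-\Omega(dn)}$. In that case $\Flex(L,E)=\{0\}$. Since $L\in\LL(E)$, the graph $G$ is rigid from $S$. It is connected because it contains $H$.

\medskip
(ii) For any graph $G$ and set $S$, let $\phi(G,S)$ be the transcendence degree of $\mathbb K_S$. We use three facts.

First, $\phi(G,S)\le(|S|+1)n$. Indeed, by the Cayley--Hamilton theorem, every $x_s(t)$ is a polynomial in $x_s(0),\ldots,x_s(n-1)$ and the $n$ non-leading coefficients of the characteristic polynomial of $W$.

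Second, adding nodes that are exposed from $S$ to a superset of $S$ does not change $\phi$. Indeed, the substitution $\uu\mapsto W\uu$ is an automorphism of $\QQ(\w,\uu)$ that maps $\mathbb K_S$ into itself. So if $u_j$ is algebraic over $\mathbb K_S$, then so is every $x_j(t)$.

Third, if $G$ has a connected spanning subgraph $G'$ that is rigid from $S$, then $\phi(G,S)\ge|E(G')|+n$. This follows from \eqref{kernel} for $G'$, by evaluating the Jacobian for $G$ at weights that vanish outside $G'$.

By enlarging $S$, assume that $|S|=\lfloor(1-\epsilon)d/2\rfloor$. Fix a set $R$ disjoint from $S$ with $|S\cup R|=\lfloor d/2\rfloor$, and fix $\gamma\in(0,1/2)$. The graph $G$ contains a subgraph $G'\sim G(n,(1-\gamma)p)$. By part (i), w.o.p.\ $G'$ is connected and rigid from $S\cup R$. It also has at least $(1-2\gamma)dn/2$ edges w.o.p. If $r$ nodes of $R$ are exposed from $S$, the three facts give
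\[
(1-2\gamma)dn/2\le\phi(G,S\cup R)\le(d/2-r+1)n.
\]
Thus $r\le\gamma d+1$ w.o.p. By symmetry, all nodes outside $S$ have the same probability of being exposed, namely $\E[r]/|R|\le2\gamma/\epsilon+o(1)$. Since $\gamma$ is arbitrary, the expected number of exposed nodes is $o(n)$. Markov's inequality completes the proof.

\medskip
(iii) Fix $i$ and reveal $S=N_i$. W.o.p., $|S|\ge0.9d$. The graph $G-i$ is distributed as $G(n-1,p)$ and is independent of $S$. By part (i), it is w.o.p.\ connected and rigid from $S$. The set $N_i=S$ is trivially linked to $S$, so Lemma~\ref{lem:ext} with $v=i$ shows that $G$ is rigid from $N_i$. A union bound over $i$ finishes the proof.
\end{proof}

\end{document}
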